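# Manifold Identification by One Comparison: A Simpler Proof for Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nutini, Laradji and Schmidt showed that proximal block coordinate descent, if it converges to a nondegenerate solution, reaches the optimal manifold in finitely many iterations under any selection rule. They also bounded the number of iterations this takes. We prove both results, with the same constants, by comparing two values of the objective that the update minimizes. The proof needs no optimality conditions for the update, no uniqueness of the update, and no auxiliary lemmas. The same comparison also (i) covers Newton updates, optimal updates and non-convex regularizers, and (ii) lets us replace convergence of the iterates by convergence of the function values in convex problems.

**Keywords:** block coordinate descent, manifold identification, active-set complexity, exact penalty

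## 1. Introduction

Block coordinate descent (BCD) is a standard way to fit sparse models such as the LASSO and support vector machines. On these problems, the variables that vanish at the solution typically become exactly zero after finitely many iterations. From then on the method works in a smaller space, where second-order updates may be affordable.

Nutini, Laradji and Schmidt (2022, Sections 6.1–6.2), henceforth NLS, proved this for every separable convex regularizer and every selection rule. We take this identification theorem, with its iteration bound, as the main theorem of their paper. Their other two theorems follow from a progress bound by a recursion and a telescoping sum. The identification theorem rests on three lemmas, the central one imported from Nutini, Schmidt and Hare (2019).

Our proof asks what would happen if an updated variable were reset to its optimal value. Nondegeneracy makes the reset save a fixed amount per unit of distance, and near the solution this outweighs what it costs. The update is already a minimizer, so there can be nothing to reset.

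Section 2 gives the setting. The remaining sections proceed as follows:

- Section 3 proves the identification theorem and the active-set complexity bound, and compares the argument with earlier ones.
- Section 4 applies the comparison under weaker assumptions. It is not needed for the theorems of NLS.

## 2. Block Coordinate Descent for Separable $g$

The problem is to minimize

$$
F(x)=f(x)+\sum_{i=1}^n g_i(x_i),\qquad x\in\mathbb R^n, \tag{1}
$$

where $\nabla f$ is $L$-Lipschitz and each $g_i$ is proper, convex and lower semi-continuous. NLS also take $f$ to be convex, which we need only in Section 4.2.

Iteration $k$ selects a block $b_k\subseteq\{1,\dots,n\}$ by an arbitrary rule. Variables outside the block keep their values. Those inside take a proximal-gradient step of size $1/L$:

$$
x_i^{k+1}\in\operatorname*{arg\,min}_{s\in\mathbb R}\Big\{\nabla_i f(x^k)\,s+\frac L2\,(s-x_i^k)^2+g_i(s)\Big\},\qquad i\in b_k. \tag{2}
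$$

Fix a solution $x^*$. Its *active set* is $\mathcal Z=\{i:\partial g_i(x_i^*)\text{ is not a singleton}\}$, and a point $x$ is *on the manifold* if $x_i=x_i^*$ for all $i\in\mathcal Z$. We use the two assumptions of NLS.

**Assumption 1 (convergence).** $x^k\to x^*$.

**Assumption 2 (nondegeneracy).** The number $-\nabla_i f(x^*)$ belongs to $\partial g_i(x_i^*)$ for every $i$, and to the interior of this interval for $i\in\mathcal Z$.

As in NLS, let $\delta>0$ be the smallest distance from $-\nabla_i f(x^*)$ to an endpoint of $\partial g_i(x_i^*)$, over $i\in\mathcal Z$. If there is no finite endpoint, $\delta$ may be any positive number. Subdifferentials are closed, so both numbers $-\nabla_i f(x^*)\pm\delta$ are subgradients. By the definition of a subgradient, this says

$$
g_i(x_i^*+e)-g_i(x_i^*)\ \ge\ -\nabla_i f(x^*)\,e+\delta|e|\qquad(i\in\mathcal Z,\ e\in\mathbb R). \tag{3}
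$$

For example, $\delta=\min_{i\in\mathcal Z}\nabla_i f(x^*)$ under non-negativity constraints, and $\delta=\lambda-\max_{i\in\mathcal Z}|\nabla_i f(x^*)|$ for the regularizer $\lambda\|x\|_1$.

## 3. Manifold Identification

Finite identification goes back to the analysis of gradient projection by Bertsekas (1976). General results based on partial smoothness (Hare and Lewis, 2004) were applied to coordinate methods by Wright (2012) and Klopfenstein et al. (2020), under additional smoothness assumptions. For separable $g$, Nutini, Schmidt and Hare (2019) gave an elementary argument, from which we keep the radius $\delta/2L$ and the Lipschitz estimate that produces it.

The device we use in place of the rest of their argument is classical in other settings. Comparing a point with its projection onto a set is the proof of the exact penalty principle (Clarke, 1983, Proposition 2.4.3; see also Burke, 1991). Fan and Li (2001) use a similar idea to show that penalized estimators are sparse. Inequality (3) is a coordinate-wise form of the sharpness behind finite termination results (Ferris, 1991; Burke and Ferris, 1993). In the opposite direction, Lewis and Tian (2022) deduce such growth from identifiability. We invoke none of these results.

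### 3.1 Identification by Comparison

**Theorem 1.** *Consider iteration (2), with arbitrary blocks, under Assumption 2.*

*(a) If $\|x^k-x^*\|\le\delta/2L$, then $x_i^{k+1}=x_i^*$ for every $i\in\mathcal Z\cap b_k$.*

*(b) If Assumption 1 also holds, then $x^k$ is on the manifold for all sufficiently large $k$.*

**Proof.** Translate so that $x^*=0$. Let $i\in\mathcal Z\cap b_k$ and $y=x_i^{k+1}$. In (2), the choice $s=y$ is no worse than $s=0$. Applying (3) and then the Lipschitz bound, we get

$$
\begin{aligned}
0&\ \ge\ \tfrac L2y^2+\big[\nabla_i f(x^k)-Lx_i^k\big]\,y+g_i(y)-g_i(0)\\
&\ \ge\ \tfrac L2y^2+\big[\nabla_i f(x^k)-\nabla_i f(0)-Lx_i^k\big]\,y+\delta|y|\\
&\ \ge\ \tfrac L2y^2+\big(\delta-2L\|x^k\|\big)\,|y|.
\end{aligned}\tag{4}
$$

If $\|x^k\|\le\delta/2L$, this forces $y=0$, which is (a).

Under Assumption 1, every late iteration therefore either leaves a variable $i\in\mathcal Z$ alone or sets it to $0$. So $x_i^k$ is eventually constant, and the constant is its limit $0$. ∎

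If (2) uses a step-size $\alpha$ instead of $1/L$, the last line of (4) becomes

$$
\tfrac1{2\alpha}y^2+\big(\delta-(L+1/\alpha)\|x^k\|\big)|y|.
$$

This gives the two variants noted by NLS. The radius is $\delta/(L+L_i)$ when $\alpha=1/L_i$ for the coordinate-wise Lipschitz constant $L_i$, and (b) holds for any step-sizes bounded away from zero.

### 3.2 Active-Set Complexity

A rate of convergence turns Theorem 1(a) into an iteration count.

**Theorem 2.** *Consider iteration (2) under Assumption 2. Suppose that $\|x^k-x^*\|\le(1-1/\kappa)^k\gamma$ for all $k$, where $\kappa\ge1$ and $\gamma>0$. Define*

$$
\bar k=\max\big\{0,\lceil\kappa\log(2L\gamma/\delta)\rceil\big\},\qquad W=\{i\in\mathcal Z:x_i^{\bar k}\ne x_i^*\}.
$$

*(a) We have $\|x^k-x^*\|\le\delta/2L$ for all $k\ge\bar k$.*

*(b) If the $t$ blocks $b_{\bar k},\dots,b_{\bar k+t-1}$ cover $W$, then $x^k$ is on the manifold for all $k\ge\bar k+t$.*

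*(c) If $W\neq\emptyset$ and $\epsilon=\min_{i\in W}|x_i^{\bar k}-x_i^*|$, then $x^k$ is on the manifold for all $k\ge\bar k$ with $k>\kappa\log(\gamma/\epsilon)$.*

**Proof.** The bound $\|x^k-x^*\|\le\gamma\exp(-k/\kappa)$ gives (a). Let $k\ge\bar k$ and $i\in\mathcal Z$. By Theorem 1(a), $x_i^k$ equals $x_i^*$ if $i\in b_{\bar k}\cup\dots\cup b_{k-1}$, and it equals $x_i^{\bar k}$ otherwise. This gives (b). It also shows that if $x^k$ is off the manifold, then $\epsilon\le\|x^k-x^*\|\le\gamma\exp(-k/\kappa)$, which gives (c). ∎

Parts (a) and (b) are the active-set complexity theorem of NLS, with the rounding made explicit. For greedy rules under non-negativity constraints, NLS bound the complexity by the sum of $\kappa\log(2L\gamma/\delta)$ and $\kappa\log(\gamma/\epsilon)$. Part (c) needs only the larger of the two, and applies to every separable $g$.

### 3.3 Comparison with Earlier Proofs

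The simplest earlier proof that we know is that of Nutini, Schmidt and Hare (2019, Lemma 1), as adapted by NLS. Sun et al. (2019) extend this approach to other proximal methods, and Bertrand et al. (2022) extend it to semi-convex regularizers. Iutzeler and Malick (2020) give a very short general argument, but it assumes that the proximal operator sends nearby points onto the manifold, which is the main thing to be proved here.

For BCD, the earlier proof has four steps:

1. Characterize the solutions of (2) by the inclusion $L(x_i^k-s)-\nabla_i f(x^k)\in\partial g_i(s)$.
2. Use strong convexity of (2) to show that the solution is unique.
3. Use the Lipschitz estimate to verify the inclusion at $s=x_i^*$, checking both ends of the interval.
4. Show by contradiction that every incorrect variable in $\mathcal Z$ is selected again.

Our proof omits steps 1 and 2, and keeps only the Lipschitz estimate from step 3. Step 4 reduces to the fact that an eventually constant sequence equals its limit. Those steps were already short, so the saving lies mainly in what the proof depends on. The earlier argument certifies that $x_i^*$ beats every other point, whereas ours tests a single competitor. In particular, Theorem 1 holds for any update that does at least as well in (2) as $x_i^*$, and for any $g_i$, convex or not, that satisfy (3).

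## 4. Weaker Assumptions

### 4.1 Newton Updates, Optimal Updates and Non-Convex $g$

Steps 1 and 2 can both fail for non-convex $g_i$. Moreover, a Newton update does not split into scalar problems. Neither issue affects the comparison. Consider the update

$$
x^{k+1}\in\operatorname*{arg\,min}_{y}\Big\{m_k(y)+\sum_{j\in b_k}g_j(y_j)\ :\ y_j=x_j^k\text{ for }j\notin b_k\Big\}, \tag{5}
$$

where either $m_k=f$ (the optimal update) or

$$
m_k(y)=\langle\nabla f(x^k),y-x^k\rangle+\tfrac12(y-x^k)^TH_k(y-x^k)
$$

for a bounded sequence of symmetric matrices $H_k$ (gradient, matrix and Newton updates). For full proximal-Newton steps, identification is known through partial smoothness (Hare, 2011; Lee, 2020).

**Proposition 3.** *Let $f$ be continuously differentiable and let the $g_j$ be arbitrary proper functions. Suppose that the iterates satisfy (5) and converge to $x^*$. Let $i$ be an index such that $g_i(x_i^*)$ is finite and the inequality in (3) holds for some $\delta>0$ and all sufficiently small $|e|$. Then $x_i^k=x_i^*$ for all sufficiently large $k$.*

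**Proof.** Take a large $k$ with $i\in b_k$, and let $e=x_i^{k+1}-x_i^*$. Compare $x^{k+1}$ in (5) with the point obtained by resetting its $i$th entry to $x_i^*$. The terms $g_j$ with $j\ne i$ are finite and cancel. By the mean value theorem and (3), there is a $\xi^k$ between the two points such that

$$
0\ \ge\ \nabla_i m_k(\xi^k)\,e+g_i(x_i^*+e)-g_i(x_i^*)\ \ge\ \big(\delta-|\nabla_i m_k(\xi^k)-\nabla_i f(x^*)|\big)\,|e|.
$$

Here $\|\xi^k-x^*\|\le\|x^{k+1}-x^*\|$, and $\nabla m_k(\xi^k)$ is either $\nabla f(\xi^k)$ or $\nabla f(x^k)+H_k(\xi^k-x^k)$. Hence the coefficient of $|e|$ is positive for large $k$, and $e=0$. As before, $x_i^k$ is eventually constant and equals its limit. ∎

For example, if $g_i(s)=\lambda|s|^p$ with $\lambda>0$ and $0<p<1$, the hypothesis on $i$ holds automatically whenever $x_i^*=0$.

### 4.2 Identification from Function Values

Rates for BCD are usually stated for $F(x^k)-F(x^*)$, and NLS convert them into rates for the iterates using strong convexity. Inequality (4) lets us skip this conversion. Ndiaye et al. (2020) give bounds in a similar spirit for screening rules.

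**Proposition 4.** *Consider problem (1) with $f$ convex, under Assumption 2. Run (2) with $L$ replaced by a constant $M>0$ such that $M\ge L_i$ for all $i\in\mathcal Z$.*

*(a) If $F(x^k)-F(x^*)\le\delta^2/2M$, then $x_i^{k+1}=x_i^*$ for every $i\in\mathcal Z\cap b_k$.*

*(b) If $F(x^k)\to F(x^*)$, then $x^k$ is on the manifold for all sufficiently large $k$.*

**Proof.** Translate so that $x^*=0$, and fix $i\in\mathcal Z$. By convexity, $h(x)=f(x)-f(0)-\langle\nabla f(0),x\rangle$ is non-negative. Let $v=\nabla_i h(x^k)=\nabla_i f(x^k)-\nabla_i f(0)$. Since $\nabla_i h$ is $M$-Lipschitz along coordinate $i$, a step of $-v/M$ in that coordinate lowers $h$ by at least $v^2/2M$. Thus $h(x^k)\ge v^2/2M$. Now write

$$
F(x^k)-F(0)=h(x^k)+\sum_{j=1}^n\big[g_j(x_j^k)-g_j(0)+\nabla_j f(0)\,x_j^k\big].
$$

Each bracket is non-negative by Assumption 2, and the $i$th is at least $\delta|x_i^k|$ by (3). Using $v^2\ge2\delta|v|-\delta^2$, we obtain

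$$
F(x^k)-F(0)\ \ge\ \frac{v^2}{2M}+\delta|x_i^k|\ \ge\ \frac\delta M\big(|v|+M|x_i^k|\big)-\frac{\delta^2}{2M}. \tag{6}
$$

Under the hypothesis of (a), this gives $|v-Mx_i^k|\le\delta$. For $i\in b_k$, the second line of (4), with $M$ in place of $L$, then forces $x_i^{k+1}=0$. For (b), part (a) makes $x_i^k$ eventually constant, and the first inequality in (6) shows that its limit is $0$. ∎

The threshold in (a) cannot be raised. Take $f(x)=\frac12(x_1+x_2)^2$, $g_1(s)=\delta|s|$, $g_2=0$ and $M=1$, so that $x^*=0$ and $\mathcal Z=\{1\}$. For any $r>\delta$, the point $(0,r)$ has gap $r^2/2$, and updating its first variable gives $\delta-r\ne0$.

## 5. Discussion

For separable problems, identification follows from a single comparison, because (3) makes the regularizer an exact penalty for leaving the manifold. The selection rule affects only how quickly the iterates approach the solution and how long an incorrect variable then waits for its update. Separability is what allows us to reset one variable without changing the other terms of the regularizer. We have not treated curved manifolds, where the reset would have to be replaced by a projection.
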